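# Can Selfish Queues Learn to Be Patient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that compete for service change the game as they play it: unserved packets remain in the system, grow older, and gain priority. Gaitonde and Tardos showed that no-regret learners can overlook this effect. They introduced the *patient queuing game*, in which each queue fixes a strategy to minimize its long-run aging rate. Its equilibria have better guarantees than no-regret outcomes, but it has been unknown whether selfish queues can learn them. We show that they can, in every system, whether stable or overloaded. We build on the observation of Zrnic, Mazumdar, Sastry and Jordan that update frequencies determine the order of play. When queues update slowly they lead, and the backlog follows by solving a convex program. This description implies that profitable deviations cannot cycle, even when made by coalitions. As a result, a parameter-free trial-and-error rule, in which each queue observes only its own age, converges in probability to the set of *strong* equilibria. Such equilibria were not previously known to exist. We also give almost-sure and finite-time guarantees for approximate equilibria.

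## 1 Introduction

Most guarantees for learning in games assume that the same game is played in every round. This fails when unfinished work carries over. A router that cannot deliver a packet must send it again, so today's congestion shapes tomorrow's game.

Gaitonde and Tardos [11] proposed a model of this phenomenon. Queues repeatedly send packets to servers, and each server attempts the oldest packet it receives. If the queues are no-regret learners, the system is stable whenever it has more than twice the capacity that a central scheduler needs. The factor two cannot be improved.

Part of this loss comes from myopia, as an example from [12] shows. Two queues have arrival rate $0.51$, and two servers have rates $1$ and $0.49$. If both queues always use the fast server, each succeeds half of the time and has no regret, yet both backlogs grow linearly. If one queue occasionally uses the slow server, both become stable. Regret does not register this gain, because it holds the priorities fixed when evaluating an alternative.

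Gaitonde and Tardos [12] therefore defined the *patient* game, in which each queue picks a fixed distribution over servers and pays its long-run aging rate. They showed that at Nash equilibria of this game the factor two improves to $e/(e-1)$. However, they obtain equilibria from Kakutani's theorem, which does not explain how queues would find one. The natural candidate, minimizing policy regret, can still be unstable at every factor below two [17]. To the best of our knowledge, no selfish learning rule has been shown to converge to equilibrium in the patient game.

We approach this question through the order of play. In strategic classification, Zrnic et al. [20] showed that the party who updates more slowly becomes a Stackelberg leader, because the other party has time to best respond. We apply their idea with the *backlog* as the second party. Queues that update quickly take priorities as given, and so they follow. Queues that update slowly see the priorities adjust, and so they lead.

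### 1.1 Our contribution

We first make the analogy exact. Under a fixed strategy profile, the normalized ages approach the minimizer of a convex function, at an explicit rate and from any initial state. The patient cost is thus a leader's cost against a best-responding follower.

Being able to measure this cost is not enough, since several leaders learn at once and their improvements might cycle. Our main structural result excludes this.

**Theorem 1.1 (Informal).** *A deviation can raise another queue's cost at most to the largest new cost among the deviators. Consequently, every sequence of deviations in which all deviators gain at least $\varepsilon$ has bounded length.*

A profile is a *strong equilibrium* if no coalition can deviate so that all its members gain. Every strong equilibrium is a Nash equilibrium. We show that strong equilibria exist, and that queues find them without communicating.

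**Theorem 1.2 (Informal).** *Suppose that each queue occasionally tests a random strategy, on a sufficiently slow clock, and keeps it only if its own aging rate improves. Then, in every system, play converges in probability to the set of strong equilibria, and the realized aging rates track the equilibrium costs.*

The rule needs a common clock, which timestamps already require. It uses no identities or shared randomness, and no knowledge of the rates or of the number of queues.

We also analyze two variants. With small trials, almost surely every profile played after some finite time is an approximate Nash equilibrium. If queues may idle, an approximate Nash equilibrium is learned in time polynomial in the numbers of queues and servers, for fixed accuracy and fixed lower bounds on the rates.

### 1.2 Related work

The closest work is that of Gaitonde and Tardos [12]. They prove that aging rates converge under a fixed profile, describe the limits through a recursion on a submodular function, and establish continuity, existence of Nash equilibria, and the bound $e/(e-1)$. Fu, Hu and Lin [9] extend the patient game to incomplete bipartite graphs. Neither paper gives dynamics for it. Our results cover both models.

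Sentenac et al. [17] and Freund et al. [8] stabilize all centrally feasible systems with decentralized learning. Their queues run cooperative protocols, whereas ours adopt a strategy only for their own benefit. Their stability guarantees are stronger than ours, but they do not address equilibria or overloaded systems. No-regret learning has also been studied in other queuing models [1, 4, 16].

Comparing a random trial with a baseline is a standard device in payoff-based learning [7, 13, 15, 19]. That literature concerns Nash equilibria of finite games without carryover. Arslan and Yüksel [3] hold policies fixed over long phases in finite stochastic games. Here the state is unbounded, and it need not be recurrent even at equilibrium.

Lexicographic potentials and their connection to strong equilibria come from load balancing [2, 6] and were developed in general by Harks, Klimm and Möhring [14]. Our contribution is to show that the patient game has one. The convex program we use is a form of Fujishige's lexicographically optimal base [10]. Related programs describe queue growth in centrally scheduled networks under overload [18].

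### 1.3 Organization

Section 2 defines the game and the learning rule. Section 3 states the convergence results, and Section 4 considers the quality of the limits. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model

We recall the patient game and then describe how the queues learn.

### 2.1 Basic concepts and notation

There are $n$ queues and $m$ servers. In each step, queue $i$ receives a packet with probability $\lambda_i\in(0,1)$, independently of everything else. We write $\lambda_0=\min_i\lambda_i$. Each nonempty queue sends its oldest packet to a server in its nonempty allowed set $\mathcal A_i\subseteq[m]$. Server $j$ selects the oldest packet it receives, breaking ties arbitrarily, and clears it with probability $\mu_j$. Uncleared packets return to their queues. The system starts empty.

Let $T_i(t)$ be the *age* of queue $i$, meaning the age of its oldest packet. A new packet has age one, and an empty queue has age zero. As in [9, 12], the history $\mathcal F_t$ records ages, outcomes and the queues' random choices so far, but not the packets waiting behind the oldest one. After a failed attempt, $T_i(t+1)=T_i(t)+1$. After a success, or if the queue is empty, $T_i(t+1)=(T_i(t)+1-G)_+$. Here $G$ is a fresh geometric variable on $\{1,2,\dots\}$ with mean $1/\lambda_i$.

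A *strategy* $p_i$ is a distribution on $\mathcal A_i$, sampled independently in every step. In the patient game, the cost of queue $i$ under the profile $p=(p_1,\dots,p_n)$ is
$$c_i(p)=\lim_{t\to\infty}T_i(t)/t .$$
Theorem 3.1 shows in particular that this limit exists and is deterministic.

An *$\varepsilon$-improvement* is a change of strategies by a nonempty coalition that lowers each member's cost by at least $\varepsilon$. We define the gap
$$\Gamma(p)=\max_{C\ne\emptyset}\ \max_{z_C}\ \min_{i\in C}\ \big[c_i(p)-c_i(z_C,p_{-C})\big],$$
and let $\Gamma_1(p)$ be the same quantity with $|C|=1$. Strong equilibria are the zeros of $\Gamma$, and Nash equilibria are the zeros of $\Gamma_1$.

For a vector $v$, write $v(S)=\sum_{i\in S}v_i$. If the queues in $S$ are nonempty and older than all others, their expected throughput is
$$W_p(S)=\sum_{j=1}^m\mu_j\Big(1-\prod_{i\in S}(1-p_{ij})\Big).$$
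This function has two properties.

- **(A1)** $W_p$ is nondecreasing and submodular, with $W_p(\emptyset)=0$ and $W_p(\{i\})\le1$. The value $W_p(S)$ depends only on the strategies of queues in $S$, and is affine in each.
- **(A2)** When $p$ is played at step $t$, the vector $u$ of success probabilities given $\mathcal F_t$ satisfies $u(S)\le W_p(S)$ for all $S$. Equality holds for $S=\{i:T_i(t)>\theta\}$, for every $\theta\ge0$.

Let $d(p,p')$ be the sum over $i$ of the total variation distances between $p_i$ and $p_i'$. By (A1), marginal contributions lie in $[0,1]$, and so $|W_p(S)-W_{p'}(S)|\le d(p,p')$.

### 2.2 Selfish queues that update slowly

How slowly must a queue update in order to lead? Suppose that $\lambda=(0.9,0.9)$, $\mu=(0.6,0.9)$, and queue $i$ uses server $i$. The costs are $(1/3,0)$. If queue 1 switches to server 2 at time $t$, it has priority and stops aging for about $t/3$ steps. Only then does it discover that its new cost is $1/2$. The backlog's response time is therefore proportional to the time already elapsed, and the queues must keep slowing down.

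We divide time into *stages*, with stage $\ell\ge1$ ending at time $t_\ell=(\ell!)^2$ and $t_0=0$. Strategies are fixed within a stage. The *score* of queue $i$ in stage $\ell$ is $T_i(t_\ell)/t_\ell$. Stages are grouped into *epochs*: epoch $k$ consists of one baseline stage followed by $k$ test stages.

Each queue holds an *incumbent* strategy $p_i$, initially arbitrary. Given a step size $s\in(0,1]$, a tolerance $\varepsilon_k$ and a trial probability $\pi_k$, it acts as follows in epoch $k$.

1. It plays $p_i$ in the baseline stage and records its score $b_i$.
2. It draws a uniformly random strategy $\xi_i$ and a threshold $\tau_i\sim\mathrm{Unif}[\varepsilon_k,2\varepsilon_k]$. With probability $\pi_k$, it starts a trial of $z_i=(1-s)p_i+s\xi_i$.
3. In each test stage it plays $z_i$ if its trial is running, and $p_i$ otherwise. It abandons the trial as soon as a score exceeds $b_i-\tau_i$.
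4. If the trial survives all test stages, $z_i$ becomes its incumbent.

We call this rule *slow trial and error*. The repeated tests handle simultaneous trials. Queues that do not benefit withdraw, and the others are tested again without them. The survivors form a coalition in which everyone gains, although no member knows who the others are.

## 3 Learning dynamics

We first analyze the follower, then the game among the leaders, and finally the two together.

### 3.1 Convergence of the backlog to its best response

For $x\in\mathbb R^n_+$, let $\widehat W_p(x)=\int_0^\infty W_p(\{i:x_i>\theta\})\,d\theta$. This function is convex. We define the backlog's best response by
$$x_{\mathrm{BR}}(p)=\operatorname*{argmin}_{x\in\mathbb R^n_+}\ \widehat W_p(x)+\frac12\sum_i\lambda_i(x_i-1)^2 .\tag{1}$$

**Theorem 3.1.** *Suppose that an $\mathcal F_t$-measurable profile $p$ is played for $L\ge1$ steps starting at time $t$. Then, for every $i$,*
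$$\mathbb E\Big[\big(T_i(t+L)-L\,x_{\mathrm{BR}}(p)_i\big)^2\,\Big|\,\mathcal F_t\Big]\le\frac{2\|T(t)\|_2^2+28nL}{\lambda_0^2}.$$
*If $p$ is played forever, the normalized ages converge almost surely to $x_{\mathrm{BR}}(p)$. Hence $c(p)=x_{\mathrm{BR}}(p)$.*

The existence of the limit is due to [12]. For learning, we need the finite-time bound from an arbitrary state.

### 3.2 Convergence of improvement paths

**Theorem 3.2.** *The following statements hold in every system.*

*(a) If $p'$ differs from $p$ only on a nonempty coalition $C$, then for every queue $l$,*
$$c_l(p')\le\max\Big\{c_l(p),\ \max_{i\in C}c_i(p')\Big\}.$$

*(b) For all $p,p'$ and $l$, we have $|c_l(p)-c_l(p')|\le 2d(p,p')/\lambda_0$.*

*(c) Every sequence of consecutive $\varepsilon$-improvements has length less than*
$$M_\varepsilon=\binom{n+\lfloor1/\varepsilon\rfloor}{n}\le\min\big\{(1+1/\varepsilon)^n,\ (n+1)^{1/\varepsilon}\big\}.$$

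Intuitively, a queue that ends up aging faster than all deviators has priority over them, so their choices cannot be what slows it down. In particular, an improvement never increases the largest aging rate.

### 3.3 Convergence to equilibrium

Let $p(t)$ be the profile actually played at time $t$, including any trials.

**Theorem 3.3.** *Suppose that all queues run slow trial and error with $s=1$ and $\varepsilon_k=\pi_k=1/\ln(k+7)$. Then, in every system, the set $\mathcal E$ of strong equilibria is nonempty, and as $t\to\infty$,*
$$\min_{p\in\mathcal E}d(p(t),p)\to0\qquad\text{and}\qquad \frac{T(t)}t-c(p(t))\to0\qquad\text{in probability.}$$

Trials become rare under this rule, but each one is a large change. Making them small gives an almost-sure guarantee.

**Theorem 3.4.** *Suppose that all queues run slow trial and error with $s\le1/2$, $\varepsilon_k=s^2$ and $\pi_k=1/2$. Then, almost surely, the incumbents change only finitely often, and*
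$$\Gamma_1(p(t))\le 8ns/\lambda_0\quad\text{for all sufficiently large }t.$$

**Remark 3.5.** Theorems 3.1–3.4 use only (A1) and (A2) about the service process. They therefore also cover servers that attempt several of their oldest packets per step. They also apply when some queues never update, since such a queue can be viewed as having a single action. In particular, a lone learner facing stationary opponents learns a best response.

### 3.4 Convergence in finite time

Stages must grow because each inherits the backlog of its predecessors. This can be avoided if queues may idle, as they may in [9].

In the *paused* version of the rule, each stage lasts $L$ steps and is followed by a pause of $L'$ steps. The queues keep a virtual clock that advances during stages and stops during pauses. They hold back all packets that arrived after the current virtual time. During a pause, they send their remaining released packets to uniformly random allowed servers. A score is the age on the virtual clock at the end of the stage, divided by $L$.

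We take $s=1$, a constant tolerance $\varepsilon$, a constant trial probability, and $n$ test stages per epoch. After $w$ epochs, each queue releases all packets and plays its incumbent forever. Let $\kappa=\min_i|\mathcal A_i|^{-1}\sum_{j\in\mathcal A_i}\mu_j$.

**Theorem 3.6.** *Let $\varepsilon,\delta\in(0,1/2]$ and suppose that $\kappa>0$. In each case below, the parameters can be chosen as functions of $n,m,\lambda_0,\kappa,\varepsilon,\delta$ so that the final profile $p$ satisfies the stated bound with probability at least $1-\delta$.*

*(a) With uniformly random trials, $\Gamma(p)<3\varepsilon$ after $\big(2n/(\varepsilon\delta\lambda_0\kappa)\big)^{O(nm)}$ steps.*

*(b) If each trial is instead the empirical distribution of $K=\lceil8/(\varepsilon\lambda_0)^2\rceil$ independent uniform draws from $\mathcal A_i$, then $\Gamma_1(p)<3\varepsilon$ after $\big(2nm/(\delta\kappa)\big)^{O(K)}$ steps.*

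*In both cases $T(t)/t\to c(p)$ almost surely.*

The first bound is polynomial in $1/\varepsilon$ for a fixed system. The second is polynomial in $n$, $m$ and $1/\kappa$ for fixed $\varepsilon$ and $\lambda_0$.

## 4 Quality of the learned equilibria

We now consider what queues gain by leading. First, immunity to coalitions is compatible with the best worst-case performance among stationary profiles.

**Proposition 4.1.** *Some profile lexicographically minimizes the vector of costs sorted in decreasing order, and every such profile is a strong equilibrium.*

We do not claim that learning selects this particular equilibrium. It does, however, avoid every profile that all queues would gain from leaving. For example, take $n=m\ge2$ with all servers allowed, unit service rates, and a common arrival rate above $1-(1-1/n)^n$. Uniform play is the unstable Nash equilibrium that makes the bound $e/(e-1)$ tight [12]. All queues prefer a perfect matching, so this profile is not a limit in Theorem 3.3.

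Second, guarantees for equilibria become guarantees for learning. Suppose that all servers are allowed, sort both rate vectors in decreasing order, and set $\mu_j=0$ for $j>m$. Gaitonde and Tardos [12, Corollary 5.2] prove that every Nash equilibrium has $c=0$ if
$$\sum_{j\le k}\mu_j>\frac e{e-1}\sum_{i\le k}\lambda_i\qquad\text{for all }k\le n .$$
Under this condition, Theorem 3.3 and the continuity of $c$ give $T(t)/t\to0$ in probability. No-regret learners can have linearly growing backlogs under the same condition [11].

## 5 Discussion

We have shown that selfish queues can learn the equilibria of the patient game. Slow updates turn the backlog into a follower, and the form of its response rules out cycles among the leaders.

The main limitation is speed. The bound on the gap in the proof of Theorem 3.3 decays only like $1/\log\log t$. Theorem 3.6 is much faster, but it requires idling and knowledge of bounds on the system. We do not know whether selfish learning is possible in time polynomial in $n$, $m$ and $1/\varepsilon$ jointly. We also do not obtain almost-sure convergence to exact equilibria.

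As in [12], our equilibria concern stationary deviations. A queue that conditions on its age, or that updates more slowly than the other queues, may do better. Finally, service rates that depend on both the queue and the server break (A2), and would need a different description of the follower.

## Appendix A: Proofs

We write $c(p)$ for the minimizer in (1). Section A.1 shows that this agrees with the definition in Section 2. Let $A_\theta(p)=\{i:c_i(p)\ge\theta\}$.

We use Edmonds' theorem [5]: if $W$ is nondecreasing and submodular with $W(\emptyset)=0$, then for all $x\ge0$,
$$\widehat W(x)=\max\{\langle v,x\rangle:\ v\ge0,\ v(S)\le W(S)\text{ for all }S\}.$$

**Lemma A.1.** *We have $c(p)\in[0,1]^n$. The vector $r_i=\lambda_i(1-c_i(p))$ satisfies $r(S)\le W_p(S)$ for all $S$, with equality for $S=A_\theta(p)$ whenever $\theta>0$. Moreover, $\langle r,c(p)\rangle=\widehat W_p(c(p))$.*

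*Proof.* By the optimality condition for (1), there is a maximizer $v$ in Edmonds' formula at $x=c$ such that $v_i+\lambda_i(c_i-1)\ge0$, with equality when $c_i>0$. Thus $r\le v$, and $r_i=v_i\ge0$ when $c_i>0$. This gives $c_i\le1$, the inequalities $r(S)\le W_p(S)$, and $\langle r,c\rangle=\widehat W_p(c)$.

The last identity says that the nonnegative function $\theta\mapsto(W_p-r)(\{i:c_i>\theta\})$ integrates to zero. Each $A_\theta(p)$ with $\theta>0$ equals $\{i:c_i>\theta'\}$ for all $\theta'$ in an interval just below $\theta$. Equality on these sets follows. ∎

Let $r,r'$ correspond to profiles $p,p'$. Let $A$ and $A'$ be level sets of $c(p)$ and $c(p')$ at positive levels, and put $D=A'\setminus A$. Lemma A.1 gives
$$r(D)\le W_p(A\cup A')-W_p(A),\qquad r'(D)\ge W_{p'}(A')-W_{p'}(A\cap A').\tag{2}$$

### A.1 Proof of Theorem 3.1

Define $q_i=1+\lambda_i(T_i-1)$ if $T_i\ge1$, and $q_i=0$ otherwise. This is the expected number of packets in the queue given its age. Note that $q_i\le T_i$ and $|q_i/\lambda_i-T_i|\le1/\lambda_i$.

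After a failure, $q_i$ increases by $\lambda_i$. If the queue is empty, it increases by $\lambda_i$ in expectation. After a success, its new expected value is the expected number of arrivals in $T_i$ slots, which is $\lambda_iT_i=q_i+\lambda_i-1$. Hence the increment $\Delta q_i$ has conditional mean $\lambda_i-u_i$, with $u$ as in (A2). In every case $|\Delta q_i|\le1+\lambda_iG$, so its conditional second moment is at most $5$.

For $h\ge0$, let
$$e_i(h)=q_i(t+h)-h\lambda_ic_i,\qquad V(h)=\sum_ie_i(h)^2/\lambda_i .$$
The increment of $e_i$ has conditional mean $r_i-u_i\in[-1,1]$ and second moment at most $(\sqrt5+1)^2<11$. Writing $T=T(t+h)$, we obtain
$$\mathbb E[V(h+1)-V(h)\mid\mathcal F_{t+h}]\le2\langle T-hc,\ r-u\rangle+13n/\lambda_0 .$$
Both $r$ and $u$ are feasible in Edmonds' formula. Also, $\langle T,u\rangle=\widehat W_p(T)$ by (A2), and $\langle c,r\rangle=\widehat W_p(c)$ by Lemma A.1. Therefore
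$$\langle T-hc,\ r-u\rangle=\big(\langle T,r\rangle-\widehat W_p(T)\big)+h\big(\langle c,u\rangle-\widehat W_p(c)\big)\le0 .$$
It follows that $\mathbb E[V(L)\mid\mathcal F_t]\le(\|T(t)\|_2^2+13nL)/\lambda_0$. The stated bound now follows from
$$(T_i(t+L)-Lc_i)^2\le2V(L)/\lambda_0+2/\lambda_0^2.$$

Chebyshev's inequality and the Borel–Cantelli lemma give almost-sure convergence along $L=1,4,9,\dots$. Since $L-T_i(t+L)$ is nondecreasing in $L$, convergence extends to all $L$. ∎

### A.2 Proof of Theorem 3.2

Suppose that $\theta:=c_l(p')>c_l(p)$. Apply (2) with $A=A_\theta(p)$ and $A'=A_\theta(p')$. Then $l\in D$, and $r_i>r_i'$ for all $i\in D$. Submodularity gives $W_p(A\cup A')-W_p(A)\le W_p(A')-W_p(A\cap A')$. Hence
$$0<\lambda_l\big(c_l(p')-c_l(p)\big)\le r(D)-r'(D)\le(W_p-W_{p'})(A')-(W_p-W_{p'})(A\cap A').$$
The right-hand side is at most $2d(p,p')$, which proves (b) by symmetry. If $\theta>\max_{i\in C}c_i(p')$, then $A'$ contains no deviator, and the right-hand side vanishes by (A1). This contradiction proves (a).

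For (c), let $J=\lfloor1/\varepsilon\rfloor$ and associate with $p$ the vector
$$\big(|A_{J\varepsilon}(p)|,\ |A_{(J-1)\varepsilon}(p)|,\ \dots,\ |A_\varepsilon(p)|\big).$$
It is a nondecreasing sequence in $\{0,\dots,n\}$, so it takes at most $M_\varepsilon$ values.

Consider an $\varepsilon$-improvement from $p$ to $p'$, and let $a=\max_{i\in C}c_i(p')$. By (a), $A_\theta(p')\subseteq A_\theta(p)$ for all $\theta>a$. The deviator whose new cost is $a$ had cost at least $a+\varepsilon$. The inclusion is therefore strict at the multiple of $\varepsilon$ in $(a,a+\varepsilon]\subseteq(0,1]$. Thus the vector strictly decreases in lexicographic order. ∎

### A.3 Proof of Proposition 4.1

The entries of the sorted cost vector are continuous by Theorem 3.2(b). Minimizing them one after another over the compact set of profiles produces a lexicographic minimizer $p$.

Suppose that all members of a coalition strictly gain by moving from $p$ to $p'$, and define $a$ as above. By Theorem 3.2(a), every queue with $c_l(p')>a$ has $c_l(p')\le c_l(p)$. Let $h$ be the number of such queues. The first $h$ sorted costs then do not increase.

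These $h$ queues, together with the deviator whose new cost is $a$, all had cost greater than $a$ under $p$. So entry $h+1$ falls from above $a$ to $a$, contradicting the choice of $p$. ∎

### A.4 Proof of Theorem 3.3

We compare the rule with an *ideal update*, which uses the same random draws but exact costs. Let $C_0$ be the set of queues that start a trial, and define
$$C_{h+1}=\{i\in C_h:\ c_i(p)-c_i(z_{C_h},p_{-C_h})\ge\tau_i\}.$$
This sequence is constant from $h=n$ on. The ideal update replaces $p$ by $(z_{C_n},p_{-C_n})$. With tolerance $\varepsilon$, it either changes nothing or makes an $\varepsilon$-improvement.

Call a score *$\alpha$-accurate* if it is within $\alpha$ of the queue's cost under the profile played in that stage.

**Lemma A.2.** *Consider an epoch with tolerance $\varepsilon$ and at least $n$ test stages. The probability that all its scores are $\alpha$-accurate and yet the actual and ideal updates differ is at most $4n^2\alpha/\varepsilon$.*

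*Proof.* Fix $i$, and condition on the incumbents and all draws other than $\tau_i$. While $i$ remains in $C_h$, the ideal recursion agrees with the recursion in which $i$ is never removed. The latter does not depend on $\tau_i$ and visits at most $n$ sets containing $i$.

Thus $\tau_i$ is compared only with members of a fixed list of at most $n$ numbers. It is within $2\alpha$ of one of them with probability at most $4n\alpha/\varepsilon$. If this happens for no $i$ and all scores are accurate, then induction over the test stages shows that all actual and ideal comparisons agree. ∎

**Lemma A.3.** *Iterate the ideal update with fixed parameters, from any initial profile. Suppose that from every profile in a set $\mathcal B$ it makes a change with probability at least $\beta$. Then the profile after $w$ updates lies in $\mathcal B$ with probability at most $M_\varepsilon^3/(\beta w)$.*

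*Proof.* The profiles form a time-homogeneous Markov chain with fewer than $M_\varepsilon$ jumps. Given the sequence of distinct profiles visited, the finite holding times $G_1,G_2,\dots$ are independent geometric variables. Each satisfies $\mathbb P(G_h=g)\le1/g$, because its probabilities are nonincreasing in $g$.

If $G_1+\dots+G_j=w+1$, then some $G_h$ with $h\le j$ is at least $w/j$. Conditioning on the other holding times and summing over $h$ bounds the probability of this event by $j^2/w$. Summing over $j<M_\varepsilon$, a jump occurs at update $w+1$ with probability at most $M_\varepsilon^3/w$. That probability is at least $\beta$ times the probability of being in $\mathcal B$ after $w$ updates. ∎

We apply Lemma A.3 with $s=1$, trial probability $\pi\le1/2$, and $\mathcal B=\{\Gamma\ge3\varepsilon\}$. For $\rho\in(0,1]$, a uniform strategy is within total variation $\rho$ of any given strategy $z$ with probability at least $\rho^m$. Indeed, shrinking the simplex towards $z$ by the factor $\rho$ gives a set of such strategies with at least this relative volume.

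Take $\rho=\lambda_0\varepsilon/(2n)$, and let a deviation by $C$ witness $\Gamma(p)\ge3\varepsilon$. Suppose that exactly the members of $C$ start trials, each within $\rho$ of its part of the deviation. By Theorem 3.2(b), each gains at least $2\varepsilon\ge\tau_i$, so the profile changes. We may therefore take
$$\beta=\Big(\pi\big(\lambda_0\varepsilon/(2n)\big)^m\Big)^n.\tag{3}$$

Next we bound the measurement error, allowing constants to depend on the system. Since $T_i(t_{\ell-1})\le t_{\ell-1}$, Theorem 3.1 shows that a score in stage $\ell$ has mean squared error
$$O\big(t_{\ell-1}^2/t_\ell^2+1/t_\ell\big)=O(\ell^{-4}).$$
Epoch $k$ has $k+1$ stages, each with index at least $k^2/2$. By Chebyshev's inequality, all its scores are $k^{-2}$-accurate except with probability $O(k^{-3})$. For $k\ge n$, Lemma A.2 gives
$$\mathbb P(\text{the actual and ideal updates differ in epoch }k)=O(k^{-2}/\varepsilon_k).\tag{4}$$

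Let $p^k$ be the incumbent profile at the start of epoch $k$, and put $w=\lfloor k^{1/3}\rfloor$. Start an ideal chain at $p^{k-w}$ with parameters frozen at $(\varepsilon_k,\pi_k)$.

For $k-w\le j<k$, we have $\varepsilon_j/\varepsilon_k=1+O(w/k)$. The draws of epoch $j$ are therefore within total variation $O(w/k)$ of those of the frozen chain. We can couple the draws to agree in all $w$ epochs, except with probability $O(w^2/k)$. Together with (4) and Lemma A.3, this yields
$$\mathbb P\big(\Gamma(p^k)\ge3\varepsilon_k\big)\le O\Big(\frac{w^2}k\Big)+O\Big(\frac{w\ln k}{k^2}\Big)+\frac{M_{\varepsilon_k}^3}{\beta w}.$$
Both $M_{\varepsilon_k}$ and $1/\beta$ are bounded by polynomials in $\ln k$. Hence $\Gamma(p^k)\to0$ in probability. The function $\Gamma$ is continuous on a compact set, and its zero set $\mathcal E$ is nonempty by Proposition 4.1. So the distance from $p^k$ to $\mathcal E$ tends to zero in probability.

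Finally, let $t$ lie in epoch $k$, and let $t'$ be the start of epoch $k-1$. Then $t'/t\to0$ as $t\to\infty$. With probability at least $1-2n\pi_{k-1}$, no queue starts a trial in epoch $k-1$ or $k$. This event depends only on private coins that are independent of all other randomness. Conditionally on it, the profile $p^{k-1}=p^k=p(t)$ is played from time $t'$ to time $t$. Theorem 3.1 then bounds the mean square of $T(t)/t-c(p(t))$ by $O((t'/t)^2+1/t)$. Both claims follow. ∎

### A.5 Proof of Theorem 3.4

We first show that small trials detect large gains.

**Lemma A.4.** *If replacing $p_i$ by $z$ lowers $c_i$ by $g>0$, then replacing it by $(1-s)p_i+sz$ lowers $c_i$ by at least $s\lambda_0g/n$.*

*Proof.* For $\theta>0$, let $f^p_\theta(S)=W_p(S)-(1-\theta)\lambda(S)$. Lemma A.1 gives
$$f^p_\theta(S)\ge\sum_{l\in S}\lambda_l(\theta-c_l(p)),$$
with equality for $S=A_\theta(p)$. In particular, $A_\theta(p)$ minimizes $f_\theta^p$.

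Let $\varphi(\theta)=\min_{S\not\ni i}f^p_\theta(S)$. This is nondecreasing in $\theta$ and does not depend on $p_i$. If $c_i(p)<\theta$, the preceding inequality implies
$$f^p_\theta(B)\ge\varphi(\theta)+\lambda_i(\theta-c_i(p))\quad\text{for all }B\ni i.\tag{5}$$

Fix $0<x<s\lambda_0g/n$ and $B\ni i$, and set $\theta=c_i(p)-x>0$. Applying (5) to $(z,p_{-i})$ shows that $f_\theta(B)\ge\varphi(\theta)+\lambda_i(g-x)$ under that profile. Applying (5) to $p$ at levels decreasing to $c_i(p)$, and using $\lambda(B)\le n$, gives $f^p_\theta(B)\ge\varphi(\theta)-nx$.

Since $f_\theta(B)$ is affine in the strategy of queue $i$, its value under the mixture is at least
$$\varphi(\theta)+s\lambda_i(g-x)-(1-s)nx\ \ge\ \varphi(\theta)+s\lambda_0g-nx\ >\ \varphi(\theta).$$
No minimizer therefore contains $i$, so the new cost of queue $i$ is below $\theta$. Letting $x$ increase to $s\lambda_0g/n$ completes the proof. ∎

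The probabilities in (4) are summable when the tolerance is constant. Almost surely, the actual and ideal updates thus agree in all sufficiently late epochs. By Theorem 3.2(c), the incumbents eventually remain at some profile $p^\infty$.

Let $\gamma=4ns/\lambda_0$. We may assume $\gamma<1$, since otherwise the bound is trivial. Suppose that $\Gamma_1(p^k)>\gamma$, with queue $i$ attaining the gap. With conditional probability at least $2^{-n}(ns)^m$, only $i$ starts a trial and $\xi_i$ is within total variation $ns$ of its best response. By Theorem 3.2(b), playing $\xi_i$ would then gain at least $2ns/\lambda_0$. By Lemma A.4, the trial gains at least $2s^2\ge\tau_i$, so the ideal update changes the profile.

On the event $\Gamma_1(p^\infty)>\gamma$, the conditional Borel–Cantelli lemma would give infinitely many changes. Hence $\Gamma_1(p^\infty)\le\gamma$ almost surely. All profiles played at late times satisfy $d(p(t),p^\infty)\le ns$. Theorem 3.2(b) then gives $\Gamma_1(p(t))\le\gamma+4ns/\lambda_0=8ns/\lambda_0$. ∎

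### A.6 Proof of Theorem 3.6

Part (b) relies on the existence of sparse approximate best responses.

**Lemma A.5.** *For every $p$ and $i$, there is an empirical distribution $z$ of $K$ servers from $\mathcal A_i$ such that $c_i(z,p_{-i})<c_i(p)+\varepsilon$.*

*Proof.* Let $A=A_{c_i(p)+\varepsilon/2}(p)$, which does not contain $i$, and put $a_j=\mu_j\prod_{l\in A}(1-p_{lj})$. If $z$ is the empirical distribution of $K$ independent draws from $p_i$, then
$$\mathbb E\big[\langle a,p_i-z\rangle^2+\|p_i-z\|_2^2\big]\le2/K\le(\lambda_0\varepsilon/2)^2.$$
Fix an outcome for which both $|\langle a,p_i-z\rangle|$ and $\|p_i-z\|_\infty$ are at most $\lambda_0\varepsilon/2$. Let $p'=(z,p_{-i})$.

Suppose for contradiction that $i\in A':=A_{c_i(p)+\varepsilon}(p')$. Then $D=A'\setminus A$ contains $i$, and the cost of each member of $D$ has risen by more than $\varepsilon/2$. So $r(D)-r'(D)>|D|\lambda_0\varepsilon/2$.

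On the other hand, (2), the submodularity of $W_{p'}$, and $W_p(A)=W_{p'}(A)$ give
$$r(D)-r'(D)\le W_p(A\cup D)-W_{p'}(A\cup D)=\langle b,p_i-z\rangle,$$
where $b_j=a_j\prod_{l\in D\setminus\{i\}}(1-p_{lj})$. We have $\|a-b\|_1\le\sum_{l\in D\setminus\{i\}}\sum_jp_{lj}=|D|-1$. Thus $\langle b,p_i-z\rangle\le|D|\lambda_0\varepsilon/2$, a contradiction. ∎

For (a), take $\pi=1/2$, $\mathcal B=\{\Gamma\ge3\varepsilon\}$, and $\beta$ as in (3).

For (b), take $\pi=1/(2n)$ and $\mathcal B=\{\Gamma_1\ge3\varepsilon\}$. From any profile in $\mathcal B$, applying Lemma A.5 at a best response shows that some queue has a sparse trial that gains at least $2\varepsilon$. This queue is the only one to start a trial with probability at least $1/(4n)$, and it draws that trial with probability at least $m^{-K}$. We may therefore take $\beta=m^{-K}/(4n)$.

In both cases, set
$$w=\Big\lceil\frac{4M_\varepsilon^3}{\beta\delta}\Big\rceil,\qquad H=(n+1)w,\qquad\alpha=\frac{\delta\varepsilon}{16n^2w},$$
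$$L=\Big\lceil\frac{112n^2H}{\lambda_0^2\alpha^2\delta}\Big\rceil,\qquad L'=\Big\lceil\frac{4nLH}{\kappa\delta}\Big\rceil .$$
There are $H$ stages. We bound four sources of failure by $\delta/4$ each.

1. *A pause leaves released packets uncleared.* If all earlier pauses succeeded, a pause begins with at most $nL$ released packets. While any remain, each step clears at least one with probability at least $\kappa$. By Markov's inequality, the pause fails with probability at most $nL/(\kappa L')\le\delta/(4H)$.

2. *A score is not $\alpha$-accurate, although all earlier pauses succeeded.* In such a stage, all virtual ages start at zero. Arrivals after the virtual time have influenced no decision, and virtual ages induce the same priorities as true ages. The stage is therefore a fresh copy of the system started empty. By Theorem 3.1, each of the $nH$ scores fails with probability at most $28n/(\lambda_0^2\alpha^2L)\le\delta/(4nH)$.

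3. *All scores are accurate, but some actual update is not ideal.* By Lemma A.2, this has probability at most $4n^2\alpha w/\varepsilon=\delta/4$.

4. *The ideal chain ends in $\mathcal B$.* By Lemma A.3, this has probability at most $\delta/4$.

Outside these events the final profile is not in $\mathcal B$, as required.

The total time $H(L+L')$ is bounded by a fixed polynomial in $n$, $M_\varepsilon$, $1/\beta$, $1/\varepsilon$, $1/\delta$, $1/\lambda_0$ and $1/\kappa$. Using $M_\varepsilon\le(1+1/\varepsilon)^n$ gives (a). Using $M_\varepsilon\le(n+1)^K$ and $1/(\varepsilon\lambda_0)\le2^K$ gives (b). The convergence of $T(t)/t$ follows from Theorem 3.1. ∎
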